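# Fine-Tuning in Reinforcement Learning at the Regression Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

When supervised tasks approximately share a representation, the cost of fine-tuning depends on the size of the adaptation and not on the number of adapted parameters. Chua, Lei and Lee (2021) proved bounds of this kind and asked for a counterpart in reinforcement learning. We provide one. If the Bellman backups of a task lie within distance $\delta_0$ of a $k$-dimensional representation, a polynomial-time algorithm has regret about $\sqrt{kK}+\sqrt{\delta_0}K^{3/4}$ over $K$ episodes, in any ambient dimension. Both terms are necessary, and freezing the representation can give linear regret.

The result follows from a general theorem on linear and kernel MDPs with finitely many actions. For every kernel, the regret per episode matches the error rate of regression, up to $K^{\alpha}$ for any fixed $\alpha>0$ and a polynomial in the norm bound, the horizon and the number of actions. In particular, every such MDP can be learned efficiently with regret $K^{3/4+\alpha}$, with no assumption on dimension, rank, eigenvalue decay or reachability.

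## 1 Introduction

A meta-learner uses earlier tasks to find a starting point from which a new task is cheap to learn. Chua, Lei and Lee (2021) model this with tasks that agree on a $k$-dimensional representation up to a perturbation of norm $\delta_0$. For linear regression on unit-norm inputs, the target part of their risk bound is of order $k/n+\delta_0/\sqrt n$. The ambient dimension $d$ is absent, although all $d$ directions are adapted. Their paper ends by asking which shared structure among MDPs yields improved downstream regret.

The obstacle is exploration. A regression algorithm can ignore a direction that it rarely sees, whereas an agent must find out whether another policy would see it often. Standard algorithms do so by rewarding every unfamiliar feature direction, and they pay for the number of such directions. If each episode brings a new direction, these bonuses never shrink.

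We show that this price can be avoided. The paper is organized as follows.

- In Section 3, we define approximately shared representations for MDPs. We bound the target regret of a fine-tuning algorithm, AdaptRL, and give lower bounds for arbitrary learners and for frozen representations.
- In Section 4, we state the main result, which holds for any feature map. Up to the factors described in the abstract, the regret is
$$K\epsilon+\gamma(\epsilon)/\epsilon,$$
where $\gamma(\epsilon)\le\epsilon^{-2}$ is the effective dimension at accuracy $\epsilon$. The best $\epsilon$ solves $\gamma(\epsilon)=K\epsilon^2$, the usual equation for the regression rate. We also give a matching lower bound.
- In Section 5, we specialize to unbounded dimension and to kernels with polynomial decay. For finite action sets, this answers the question of Vakili (2024) on no-regret and order-optimal kernel-based reinforcement learning, up to the factor $K^\alpha$.

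All proofs are in the appendices.

### 1.1 Related Work

**Shared representations.** Exactly shared representations are analyzed by Du et al. (2021), and more recently by Ding, Du and Fang (2026). Duong, Wang and Zhang (2026) study them in linear bandits. In MDPs, Cheng et al. (2022) and Agarwal et al. (2023) learn a representation from source tasks and then freeze it. Its error remains as misspecification on the target.

**Linear and kernel MDPs.** The regret of Jin et al. (2020) is polynomial in $d$. Yang et al. (2020) treat kernels under essentially our Assumption 3, but their bound is sublinear only under sufficiently fast eigenvalue decay. Vakili and Olkhovskaya (2023) improve the rate by domain partitioning, under further conditions on the kernel.

**Avoiding the dimension.** For contextual bandits, the dimension-free rate $K^{3/4}$ is due to Abe, Biermann and Long (2003). Foster and Rakhlin (2020) and Simchi-Levi and Xu (2022) reduce that problem to regression. For MDPs, the closest work is Golowich, Moitra and Rohatgi (2024). They learn $\ell_1$-bounded linear MDPs in polynomial time with polylogarithmic dependence of the sample size on $d$, without optimal dependence on the accuracy. Methods for low-rank MDPs (Agarwal et al., 2020; Mhammedi et al., 2023) and coverable MDPs (Xie et al., 2023) rely on nonconvex optimization. To our knowledge, no earlier efficient algorithm has dimension-free sublinear regret, polynomial in the horizon, under a Euclidean norm bound alone.

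**Techniques.** We take policy covers, truncated occupancy measures and the use of random actions from this literature, in particular from Mhammedi et al. and Golowich et al. Our induction over phases follows the pattern of Simchi-Levi and Xu. The regression weights are a form of $\ell_1$ Lewis weights (Cohen and Peng, 2015). Lemma 1 rests on the little Grothendieck inequality (see Pisier, 2012).

## 2 General Setting

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius (Hilbert–Schmidt) norm. For a measure $p$, let $p(f)=\int f\,dp$. All functions are measurable. We set $\ell_\epsilon=\log(1+\epsilon^{-2})$. Singular value decompositions and second-order cone programs count as polynomial-time operations.

### 2.2 Problem Setting

A task is an episodic MDP with an arbitrary state space, $A$ actions and horizon $H$. We write $x=(s,a)$. The initial distribution, transitions $P_h$ and mean rewards $\bar r_h$ are unknown. Rewards lie in $[0,1/H]$.

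Policies may be randomized and may depend on the history. A policy $\pi$ has expected total reward $J(\pi)$, and $d_h^\pi$ denotes the law of $x_h$ under it. Its suboptimality is $\mathrm{sub}(\pi)=\max_{\pi'}J(\pi')-J(\pi)$. The regret $\mathrm{Reg}(K)$ is the total suboptimality of the policies played in $K$ episodes.

The *backups* of a task are the functions $\bar r_h$ and, for $h<H$ and every $V$ with values in $[-1,1]$, the functions
$$(P_hV)(x)=\mathbb E[V(s_{h+1})\mid x_h=x].$$

## 3 AdaptRL in the Linear Setting

### 3.1 Statistical Assumptions

The learner knows a feature map $\psi(x)\in\mathbb R^d$ with $\|\psi(x)\|\le1$, and the constants below.

**Assumption 1 (Approximately shared representation).** There is a matrix $B^*\in\mathbb R^{d\times k}$ with orthonormal columns such that every backup of every task equals $\langle\psi,B^*w+\delta\rangle$ for some $\|w\|\le W$ and $\|\delta\|\le\delta_0$. Here $W\ge\max(1,\delta_0)$.

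This includes low-rank MDPs in which task $t$ has its own representation $(B^*+\Delta_t)^\top\psi$ with $\Delta_t$ small. It also allows transitions of arbitrarily large rank.

**Assumption 2 (Source task diversity).** For each of $T$ source tasks, fix one backup with coefficient $\theta_t=B^*w_t+\delta_t$ as in Assumption 1. Then $\sum_t w_tw_t^\top\succeq\lambda TI$ with $\lambda>0$, and the learner has estimates satisfying $\frac1T\sum_t\|\hat\theta_t-\theta_t\|^2\le\xi^2$.

For example, least squares on the first reward gives $\xi\to0$ when the first feature vector has a nonsingular second moment under a random action.

### 3.2 Training Procedure

**(Source training)** Let $\hat B$ contain the top $k$ left singular vectors of $[\hat\theta_1,\dots,\hat\theta_T]$. Set
$$\delta_1=\min\{2W,\ \delta_0+2W(\delta_0+\xi)/\sqrt\lambda\}.$$

**(Target training)** Run the algorithm of Section 4.2 with the features
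$$\phi=\tfrac1{\sqrt2}\big(\hat B^\top\psi,\ \tfrac{\delta_1}{2W}\psi\big).$$

### 3.3 Performance Bound

**Theorem 1.** For every $\alpha>0$ there is a constant $c$ such that, under Assumptions 1 and 2, for every $\beta\in(0,1/2]$, with probability at least $1-\beta$ the target regret satisfies
$$\mathrm{Reg}(K)\le\big(2WAH\log\tfrac2\beta\big)^cK^\alpha\left(\sqrt{kK}+\sqrt{\delta_1}\,K^{3/4}\right).$$
The procedure runs in polynomial time. If $B^*$ is given, $\delta_1$ can be replaced by $\delta_0$.

The source error $\xi$ enlarges the fine-tuning radius and creates no term linear in $K$.

### 3.4 A Hard Case for Frozen Representations

**Theorem 2.** Let $k\ge2$, $\delta_0\in(0,1]$, $K\ge\max(k^2,\delta_0^{-2})$ and $d\ge k+\sqrt K+2$. There are $\psi$ and $B^*$ such that the following hold among tasks satisfying Assumption 1 with $H=W=1$ and $A=2$, even if $B^*$ is known.

1. Every learner has expected regret at least $\frac1{32}\max\{\sqrt{(k-1)K},\sqrt{\delta_0}K^{3/4}\}$ on some task.
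2. On some task, every learner that sees states only through $B^{*\top}\psi(s,\cdot)$ has regret $\delta_0K/2$.

## 4 AdaptRL for General Features

### 4.1 Assumptions

Let $\phi$ be a known map into the unit ball of a separable Hilbert space. We identify a vector $v$ with the function $v(x)=\langle\phi(x),v\rangle$. After restricting to the closed span of the features, the function determines the vector.

**Assumption 3.** Every backup equals $w(\cdot)$ for some $\|w\|\le R$, where $R\ge1$ is known.

The effective dimension at accuracy $\epsilon$ is
$$\gamma(\epsilon)=\sup_p\ \log\det\big(I+\epsilon^{-2}\,\mathbb E_{x\sim p}[\phi(x)\phi(x)^\top]\big).$$
Suppose all features lie within distance $t$ of an $N$-dimensional subspace. Fischer's determinant inequality then gives
$$\gamma(\epsilon)\le N\ell_\epsilon+t^2/\epsilon^2.\tag{1}$$
In particular, $\gamma(\epsilon)\le\epsilon^{-2}$. The algorithm receives $\epsilon,\beta\in(0,1/2]$ and a number $\gamma\ge\max(1,\gamma(\epsilon))$.

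### 4.2 Training Procedure

Suppose that each state has a nonempty set of *allowed* actions at each step. A policy is allowed if it uses only these. An allowed policy $\rho$, with $\rho_h:=d_h^\rho$, is an *$L$-cover* if
$$d_h^\pi(f)\le L\big(\rho_h(f)+\epsilon\big)$$
for all allowed $\pi$, all $h$, and all $f$ with values in $[0,1]$.

**Theorem 3 (Exploration).** For every $\alpha>0$ there are a constant $c$ and an explicit $L\le(2RAH\log\frac2\beta)^c\epsilon^{-\alpha}$ with the following property. Under Assumption 3, for any allowed sets, the procedure Cover of Appendix A uses at most $L\gamma/\epsilon$ episodes. It returns an $L$-cover with probability at least $1-\beta$.

Set $\iota_0=\lceil\log_2(1/\epsilon)\rceil+1$, $\beta'=\beta/(\iota_0(\iota_0+H))$ and $\iota=\iota_0+\log(1/\beta')$. Take $L$ from Theorem 3 with parameters $\alpha/2$ and $\beta'$, and let $\zeta_{\min}=2100H^2R^2L\iota\epsilon$.

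**AdaptRL.** Start with $Q_h\equiv0$ and $\zeta=1$. While $\zeta\ge\zeta_{\min}$, run the following phase.

1. Let $\mathrm{gap}_h(s,a)=\max_{a'}Q_h(s,a')-Q_h(s,a)$.
2. For each level $\tau\in\{\zeta,2\zeta,4\zeta,\dots,1\}$, allow the actions with gap at most $\tau$. Run Cover with failure probability $\beta'$ to obtain $\rho^\tau$.
3. Set $Q'_{H+1}=0$. For $h=H,\dots,1$:
   - Collect $N=\lfloor\gamma/(\epsilon\zeta)\rfloor$ fresh episodes from the policy that follows $\rho^\tau$ with probability proportional to $1/\tau$.
   - Regress $r_h+\max_aQ'_{h+1}(s_{h+1},a)$ on $\phi(x_h)$ using the Vovk–Azoury–Warmuth forecaster with regularization $\gamma$.
   - Clip its $N$ predictors to $[0,(H-h+1)/H]$, and let $Q'_h$ be their average.
4. Replace $Q$ by $Q'$ and halve $\zeta$.

Afterwards, play greedily with respect to $Q$. The algorithm stops whenever $K$ episodes have been used.

### 4.3 Performance Bound

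**Theorem 4 (Main result).** For every $\alpha>0$ there is a constant $c$ such that, under Assumption 3 and for $\epsilon\in[1/K,1/2]$, with probability at least $1-\beta$,
$$\mathrm{Reg}(K)\le\big(2RAH\log\tfrac2\beta\big)^cK^\alpha\left(K\epsilon+\frac\gamma\epsilon\right).$$
AdaptRL accesses the features only through inner products and runs in time polynomial in $K$, $A$ and $H$.

The proof has three parts.

**Random actions reduce rank.** One random step acts on linear functions as a Hilbert–Schmidt operator. A constant number of such steps is therefore close to an operator of rank about $\epsilon^{-\alpha}$, even in infinite dimension.

**Covers are cheaper than values.** To find a poorly visited region, we only need to regress functions with small mean. This takes about $\gamma/\epsilon$ samples rather than $\gamma/\epsilon^2$. We can therefore afford unit regret in every episode used by Cover.

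**Covers give low regret.** Level $\tau$ costs $O(H\tau)$ per episode and is sampled at a rate proportional to $1/\tau$. All levels thus cost about the same.

The rate is optimal for every kernel on states, in the following sense.

**Theorem 5.** Let $\varphi$ map states into the unit ball and have effective dimension $\gamma_\varphi$. For $a=\pm1$, let $\phi(s,a)=(1,a\varphi(s))/\sqrt2$. For $\epsilon\le1/2$, set $N=\lfloor\gamma_\varphi(\epsilon)/(2\ell_\epsilon)\rfloor$. Every learner has expected regret at least $\frac1{64}\min\{K\epsilon,\sqrt{NK}\}$ on some task satisfying Assumption 3 with $H=R=1$.

Here $\gamma(\epsilon)\le\gamma_\varphi(\epsilon)+\ell_\epsilon$. If $\gamma_\varphi(\epsilon)=K\epsilon^2$ and $N\ge1$, Theorems 4 and 5 agree up to $K^\alpha$ and logarithms.

## 5 Case Studies

### 5.1 Unbounded Dimension

Take $\epsilon=K^{-1/4}$ and $\gamma=\sqrt K$. Assumption 3 alone gives
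$$\mathrm{Reg}(K)\le\big(2RAH\log\tfrac2\beta\big)^{c}K^{3/4+\alpha}.$$

This covers MDPs of unbounded rank. For example, let the states be $\{\pm1\}^d$, and let $i(x)\in\{1,\dots,d\}$ be any surjective map. Set $P(s'\mid x)=2^{-d}(1+s'_{i(x)})$ and $\phi(x)=(1,e_{i(x)})/\sqrt2$. The transitions have rank $d$, while Parseval's identity bounds the norm of every $PV$ by $\sqrt2$.

### 5.2 Kernels with Polynomial Decay

Suppose that, for every $N$, the features lie within $O(N^{-(p-1)/2})$ of an $N$-dimensional subspace. This holds for eigenvalues $O(i^{-p})$, $p>1$, with uniformly bounded eigenfunctions. By (1), $\gamma(\epsilon)=\tilde O(\epsilon^{-2/p})$, so the regret grows as
$$K^{\frac12+\frac1{2(p+1)}+\alpha}.$$
The usual analysis of elliptical bonuses gives at best $K^{1/2+1/p}$, which is vacuous for $p\le2$.

## 6 Conclusion

With finitely many actions, exploration in a linear or kernel MDP does not change the statistical exponent of regression, and this exponent is attainable in polynomial time. The benefit of an approximately shared representation therefore carries over to reinforcement learning.

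The exponent $c$ is large and grows as $\alpha\to0$, so the algorithm is not a practical proposal. We have not optimized the source stage. Removing the factor $K^\alpha$ and treating fine-tuning that is nonlinear in the parameters remain open.

## A Proof of Theorem 3

All policies in this appendix are allowed. Fix an integer $m\ge57/\alpha$ and set
$$j=m^2,\qquad J=m^3,\qquad \bar H=H+1,\qquad r=\lceil64R^2\epsilon^{-2/m}\rceil,\qquad D=Jr.$$
Let $Z=\lceil c_m(RAH)^{J+2}\epsilon^{-3/m}\log(2/\beta)\rceil$. For a large enough $c_m$ depending only on $m$, we have $Z^m\ge\epsilon^{-3}$ and
$$Z\ge\max\Big\{82m(6R)^m\bar H,\ 4\bar HA^{J+1},\ 8H^3,\ H(m+H),\ 8\log\tfrac1\beta,\ 4HD\log\big(1+\tfrac{2Z}{\epsilon^2}\big)\Big\}.$$
For the last entry, note that the logarithm is $O_m(Z^{1/3})$. We use these inequalities freely. Finally, set
$$C=Z^6,\qquad\kappa=Z^8,\qquad\eta=\kappa\epsilon,\qquad n=\lceil\kappa^2\gamma/\epsilon\rceil,\qquad L=Z^{19}.$$
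This $L$ satisfies the bound in the theorem.

### A.1 Random Actions Reduce Rank

Let $\pi|_l$ follow $\pi$ for the first $l$ actions and then choose uniformly among allowed actions. Let $(U_hf)(x)$ be the expectation of $f(x_{h+1})$ given $x_h=x$ when $a_{h+1}$ is uniform. For $f\ge0$ and $l\le h$,
$$d_h^\pi(f)\le A^{h-l}d_h^{\pi|_l}(f).\tag{2}$$
If $H\le J+1$, the uniform policy is therefore an $L$-cover, and we return it. Assume from now on that $H>J+1$.

By Assumption 3, $U_hf$ is a vector of norm at most $R\sup|f|$. The same bound holds for any product of consecutive operators $U_h$, since they do not increase $\sup|f|$. In particular, these products act linearly on the Hilbert space, with norm at most $R$.

**Lemma 1.** A product of $q\ge j$ consecutive operators $U_h$ is within operator norm $(\epsilon/4)^m$ of an operator of rank at most $qr$.

*Proof.* We first show that $\|U_h\|_F\le\sqrt{\pi/2}\,R$. Take finitely many orthonormal vectors $e_i$. Let $V_i(s)$ be the average of $e_i(s,a)$ over allowed actions. Then $U_he_i=P_hV_i$, and the vector $\vec V(s)=(V_i(s))_i$ has norm at most one.

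For a standard Gaussian vector $g$, put $Y_g(s)=\|\vec V(s)\|\operatorname{sign}\langle g,\vec V(s)\rangle$. Then $|Y_g|\le1$ and $\mathbb E[g_iY_g]=\sqrt{2/\pi}\,V_i$. Bessel's inequality gives
$$\frac2\pi\sum_i\|U_he_i\|^2=\sum_i\big\|\mathbb E[g_iP_hY_g]\big\|^2\le\mathbb E\|P_hY_g\|^2\le R^2.$$

Now split each $U_h$ into its top $r$ singular components and a remainder. Each remainder has norm at most $2R/\sqrt r\le\epsilon^{1/m}/4$, so their product has norm at most $(\epsilon/4)^m$. By telescoping, the full product differs from this one by $q$ terms of rank at most $r$. ∎

### A.2 Regression on Functions with Small Mean

Consider $n$ independent copies of $(x,y)$, where $x\sim p$ and $\mathbb E[y\mid x]=w(x)$. Write $\phi_i=\phi(x_i)$, and let $\hat p$ be the empirical input distribution. For weights $\omega_i$, put
$$S=\epsilon^2I+\frac1n\sum_i\omega_i\phi_i\phi_i^\top.$$
Start with all $\omega_i=1$. While some $i$ has $\omega_i^2\phi_i^\top S^{-1}\phi_i>\gamma$, halve that weight and update $S$.

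Halving a weight $\omega_i$ lowers $\log\det(S/\epsilon^2)\in[0,\gamma]$ by at least $\gamma/(2n\omega_i)$. It raises the sum of the reciprocal weights by $1/\omega_i$. Hence there are at most $2n$ halvings, and at the end
$$\frac1n\sum_i\frac1{\omega_i}\le3,\qquad \omega_i^2\phi_i^\top S^{-1}\phi_i\le\gamma\ \text{ for all }i.\tag{3}$$

Define $\mathrm{Fit}(y)=S^{-1}\frac1n\sum_i\omega_i\phi_iy_i$. This is linear in $y$. It minimizes $\frac1n\sum_i\omega_i(v(x_i)-y_i)^2+\epsilon^2\|v\|^2$, so its norm is at most $\max_i|y_i|/\epsilon$. Moreover,
$$\mathrm{Fit}(y)=(I-\epsilon^2S^{-1})w+z,\qquad z:=\mathrm{Fit}(y-w(x)).$$
We measure errors in the norm $\|v\|_p=p(|v|)+\epsilon\|v\|$. Since $|v(x)|\le\|v\|$,
$$p(v^2)\le\|v\|\,p(|v|)\le\|v\|_p^2/(4\epsilon).\tag{4}$$

**Lemma 2.** Let $\mathcal G$ be the event that $|\hat p(|v|)-p(|v|)|\le\frac12\|v\|_p$ for all $v$. Then $\Pr(\mathcal G)\ge1-8/\kappa$, and:

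1. On $\mathcal G$, $\|\epsilon^2S^{-1}w\|_p\le4\epsilon\|w\|$.
2. $\mathbb E[1_{\mathcal G}\|z\|_p^2]\le16\epsilon\kappa^{-2}\,\mathbb Ey^2$.
3. If $y\in[0,1]$ and $\|w\|\le R$, then $\mathbb E[1_{\mathcal G}\|\mathrm{Fit}(y)-w\|_p]\le8R(\mathbb Ey+\eta)/\kappa$.

*Proof.* Let $\Sigma=\mathbb E_p[\phi\phi^\top]$. If $\|v\|_p\le1$, then $v^\top(\Sigma+\epsilon I)v\le\|v\|\|v\|_p\le1/\epsilon$. Symmetrization, contraction and Cauchy–Schwarz give
$$\mathbb E\sup_{\|v\|_p\le1}\big|\hat p(|v|)-p(|v|)\big|\le4\sqrt{\frac{\operatorname{tr}(\Sigma(\Sigma+\epsilon I)^{-1})}{n\epsilon}}\le4\sqrt{\frac\gamma{n\epsilon}}\le\frac4\kappa.$$
Markov's inequality now bounds $\Pr(\mathcal G)$.

By (3) and Cauchy–Schwarz, $\|v\|_{\hat p}^2\le4v^\top Sv$. Thus $\|v\|_p^2\le16v^\top Sv$ on $\mathcal G$. Part 1 follows because $S\succeq\epsilon^2I$.

Given the inputs, the weights are fixed and the residuals are independent and centered. By (3), $\mathbb E[z^\top Sz]\le\gamma\,\mathbb Ey^2/n$, which proves part 2. Together, the two parts bound the expectation in part 3 by $4\epsilon R+4\sqrt{\epsilon\,\mathbb Ey}/\kappa$. This is at most the stated quantity. ∎

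### A.3 The Procedure Cover

Let $\pi_0$ be the uniform policy. In round $t=1,\dots,Z$, let $\rho$ be the uniform mixture of the policies $\pi_{t'}|_l$ with $0\le t'<t$ and $0\le l\le H$. As measures on trajectories,
$$\rho|_l\le\bar H\rho\qquad\text{for every }l.\tag{5}$$
For each $l=1,\dots,H-J-1$, do the following. Every regression uses $n$ fresh episodes.

**(Subspace)** For $i=1,\dots,m$, run $\rho|_l$. Define the operator $\hat G_i$ by $\hat G_iv=\mathrm{Fit}(v(x_{l+ij}))$, with input $x_{l+(i-1)j}$. Let $\hat M=\hat G_1\cdots\hat G_m$. Let $E$ be the span of its left singular vectors with singular value above $\epsilon$.

**(Bonus)** Write $[v]_p=p(|v|)+\eta\|v\|$, and let $\hat p$ be the empirical input distribution of $\hat G_1$. Set
$$b(x)=\max\{v(x):v\in E,\ [v]_{\hat p}\le\eta\}\in[0,1].$$

**(Planning)** Set $Q_l=b$, and let $V_i(s)$ denote the maximum of $Q_i(s,a)$ over allowed actions. For $i=l-1,\dots,1$, run $\rho$ and compute $\mathrm{Fit}(V_{i+1}(s_{i+1}))$ with input $x_i$. Let $Q_i$ be this function clipped to $[0,1]$. For each $i\le l$, form a candidate policy that follows $\rho$ before step $i$, is greedy at steps $i,\dots,l$, and is uniform afterwards.

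Let $\pi_t$ be the uniform mixture of the at most $H^2$ candidates of this round. The output is the mixture $\rho$ of round $Z$.

Call a round *covered* if $d_h^\pi(f)\le C(\rho_h(f)+H\eta)$ for all $\pi$, $h$ and $f$ with values in $[0,1]$. Call it *productive* if, for some step $i$ and some $g$ with values in $[0,1]$,
$$d_i^{\pi_t}(g)\ge Z^2(\rho_i(g)+\eta).\tag{6}$$

### A.4 Uncovered Rounds Make Progress

**Lemma 3.** Given the past, an uncovered round is productive with probability at least $1/2$.

*Proof.* **Step 1: a truncated witness.** By dynamic programming, some Markov policy $\pi$ violates the covering inequality. Let $\nu P^\pi$ denote the measure obtained by advancing $\nu$ one step under $\pi$, with the convention $\nu_0P^\pi=d_1^\pi$. Define
$$\nu_i=\min(\nu_{i-1}P^\pi,\ C\rho_i),$$
where the minimum is taken on densities.

If each truncation removed mass at most $C\eta$, then $\pi$ would satisfy the covering inequality. Hence there are a step $h$ and an indicator function $f$ with
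$$(\nu_{h-1}P^\pi)(f)>C\theta,\qquad\theta:=\rho_h(f)+\eta.$$
By (2) and (5) with $l=0$, we have $d_h^\pi\le A^h\bar H\rho_h$. This forces $h>J+1$.

Set $l=h-J-1$ and $w=U_{h-1}f$. Let $G_i$ be the product of the $j$ operators that $\hat G_i$ estimates, and let $F=G_1\cdots G_mw=U_l\cdots U_{h-1}f$. Replacing $J+1$ actions by uniform ones as in (2), and using (5), we get
$$\nu_l(F)\ge CA^{-J-1}\theta,\qquad\rho_l(F)+\eta\le\bar H\theta,\qquad\|F\|\le R.\tag{7}$$
These objects do not depend on the fresh data of the round. We analyze the computations for this $l$.

Let $\mathcal G_i$ be the event of Lemma 2 for $\hat G_i$. These events, and those of the planning regressions, all hold except with probability $8(m+H)/\kappa\le1/10$. The three further failure probabilities below are in addition to this one.

**Step 2: $E$ has small dimension.** Let $p_i$ be the law of $x_{l+ij}$ under $\rho|_l$, so that $p_0=\rho_l$. Write $\hat G_i=\bar G_i+N_i$ with $\bar G_i=(I-\epsilon^2S_i^{-1})G_i$. Both $\hat G_i$ and $N_i$ have norm at most $2/\epsilon$. Expand
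$$\hat M=N_1\cdots N_m+\sum_{i=1}^m\hat G_1\cdots\hat G_{i-1}\,\bar G_i\,N_{i+1}\cdots N_m.$$
By Lemma 1, the sum is within $m(2/\epsilon)^{m-1}(\epsilon/4)^m\le\epsilon/2$ of an operator of rank at most $mjr=D$.

For the first term, Lemma 2 and (4) give, for every fixed $v$,
$$\mathbb E\big[1_{\mathcal G_i}\|N_iv\|_{p_{i-1}}^2\big]\le(2/\kappa)^2\|v\|_{p_i}^2.\tag{8}$$
Apply part 2 of Lemma 2 to $N_me$ for each vector $e$ of an orthonormal basis, noting that $\sum_ep_m(e^2)\le1$. Then apply (8) to the other factors, which use independent samples. Since $\|v\|\le\|v\|_{p_0}/\epsilon$,
$$\mathbb E\big[1_{\cap_i\mathcal G_i}\|N_1\cdots N_m\|_F^2\big]\le4\epsilon^{-1}(2/\kappa)^{2m}.$$
Thus $\|N_1\cdots N_m\|\le\epsilon/2$, except with probability $16\epsilon^{-3}(2/\kappa)^{2m}\le1/10$. In that case $\dim E\le D$.

**Step 3: $E$ nearly contains $F$.** Jensen's inequality and $\|G_i\|\le R$ give $\|G_iv\|_{p_{i-1}}\le R\|v\|_{p_i}$. With Lemma 2 and (8), this yields
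$$\mathbb E\big[1_{\mathcal G_i}\|\hat G_iv\|_{p_{i-1}}\big]\le6R\|v\|_{p_i}.$$
Let $w_i=G_{i+1}\cdots G_mw$. This function takes values in $[0,1]$ and satisfies $p_i(w_i)=\rho_l(F)$ and $\|G_iw_i\|\le R$. Also,
$$\hat Mw-F=\sum_{i=1}^m\hat G_1\cdots\hat G_{i-1}(\hat G_i-G_i)w_i.$$
By part 3 of Lemma 2, (7) and independence,
$$\mathbb E\big[1_{\cap_i\mathcal G_i}\|\hat Mw-F\|_{\rho_l}\big]\le m(6R)^{m-1}\cdot8R\bar H\theta/\kappa.$$
Projecting $\hat Mw$ onto $E$ moves it by at most $2\epsilon R\le2R\theta/\kappa$ in this norm. By Markov's inequality, except with probability $1/10$, some $v\in E$ satisfies
$$\|v-F\|_{\rho_l}\le Z\theta/\kappa.\tag{9}$$

**Step 4: the bonus detects the witness.** On $\mathcal G_1$, the ratio $[\cdot]_{\hat p}/[\cdot]_{\rho_l}$ lies in $[1/2,3/2]$. Take an Auerbach basis $(u_q)$ of $E$ for $[\cdot]_{\rho_l}$. Its vectors have norm one, and each coordinate of a vector is bounded in absolute value by that vector's norm. Hence $b\le2\eta\sum_q|u_q|$, and $\rho_l(b)\le2D\eta\le Z\eta$.

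By (7) and (9),
$$[v]_{\rho_l}\le[F]_{\rho_l}+\kappa\|v-F\|_{\rho_l}\le2Z\theta.$$
The definition of $b$ therefore gives $|v|\le3Z\theta\,b/\eta$ pointwise. On the other hand, $\nu_l\le C\rho_l$ implies
$$\nu_l(|v|)\ge C\theta\,(A^{-J-1}-Z/\kappa)\ge3C\theta/Z.$$
It follows that $\nu_l(b)\ge Z^4\eta$.

**Step 5: planning makes progress.** Let $e_i=|Q_i-P_iV_{i+1}|$ for $i<l$, and let $u=\max_{i\le l}\mathbb E^\rho V_i(s_i)$. Apply part 3 of Lemma 2 conditionally on $V_{i+1}$, followed by Markov's inequality and a union bound. Except with probability $1/10$,
$$\rho_i(e_i)\le80RH(u+\eta)/\kappa\le Z(u+\eta)/\kappa\qquad\text{for all }i<l.$$
Since $Q_{i+1}\ge0$, we have $\nu_{i+1}(Q_{i+1})\le\nu_i(P_iV_{i+1})\le\nu_i(Q_i)+C\rho_i(e_i)$. Also $\nu_1(Q_1)\le u$. Summing gives
$$Z^4\eta\le\nu_l(b)\le u+HCZ(u+\eta)/\kappa\le2u+\eta,$$
so $u\ge Z^4\eta/3$.

Let $\pi'$ be the candidate that becomes greedy at a step attaining $u$. Telescoping along $\pi'$ gives
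$$u\le d_l^{\pi'}(b)+\sum_{i<l}d_i^{\pi'}(e_i).$$
One of these at most $H$ functions, say $g$ at step $i$, has $d_i^{\pi'}(g)\ge u/H$. Hence $d_i^{\pi_t}(g)\ge u/H^3$. Whether $g=b$ or $g=e_i$, the bounds above give $\rho_i(g)+\eta\le6u/Z^3$. Thus (6) holds. The total failure probability is at most $4/10$. ∎

### A.5 Deducing Theorem 3

**Lemma 4.** At most $Z/4$ rounds are productive.

*Proof.* As in Step 1, (6) requires $i>J+1$. Fix such an $i$ and put $l=i-J-1$. Let $y_t$ be the mean of $\phi(x_{i-1})$ under $\pi_t|_l$. Then
$$y_t=(U_l\cdots U_{i-2})^\top\,\mathbb E^{\pi_t}\phi(x_l).$$
By Lemma 1, all $y_t$ lie within $\epsilon$ of one fixed subspace of dimension at most $D$. Let $\tilde y_t$ be their projections onto it.

Suppose (6) holds in round $t$ at step $i$, and let $w=U_{i-1}g$. Then $\|w\|\le R$, and all $\langle y_{t'},w\rangle$ are nonnegative. By (2) and the definition of $\rho$,
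$$A^{J+1}\langle y_t,w\rangle\ge Z^2\Big(\frac1{Z\bar H}\sum_{t'<t}\langle y_{t'},w\rangle+\eta\Big).$$
Hence $\langle y_t,w\rangle\ge2\sum_{t'<t}\langle y_{t'},w\rangle+2\eta$. Projection changes each inner product by at most $\epsilon R$, and $2\eta\ge(2Z+3)\epsilon R$. With $\Lambda_t=\epsilon^2I+\sum_{t'<t}\tilde y_{t'}\tilde y_{t'}^\top$, we obtain
$$\langle\tilde y_t,w\rangle\ge2\sum_{t'<t}|\langle\tilde y_{t'},w\rangle|+2\epsilon R\ge2\sqrt{w^\top\Lambda_tw}.$$
Thus $\tilde y_t^\top\Lambda_t^{-1}\tilde y_t\ge4$, and $\log\det(\Lambda_t/\epsilon^2)$ grows by more than one. This quantity is nondecreasing and lies in $[0,D\log(1+2Z/\epsilon^2)]$. Summing over $i$ proves the lemma. ∎

By Lemma 3, each round is covered or productive with conditional probability at least $1/2$. By the Azuma–Hoeffding inequality, more than $Z/4$ rounds are covered or productive, except with probability $e^{-Z/8}\le\beta$. Lemma 4 then implies that some round is covered.

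The output contains that round's mixture with weight at least $1/Z$. It therefore satisfies
$$d_h^\pi(f)\le C\big(Z\rho_h(f)+H\eta\big)\le L(\rho_h(f)+\epsilon).$$
The number of episodes is at most $ZH(m+H)n\le L\gamma/\epsilon$. ∎

## B Proof of Theorem 4

For value estimates $Q$, let $V_h=\max_aQ_h(\cdot,a)$, $V_{H+1}=0$ and $e_h=Q_h-\bar r_h-P_hV_{h+1}$. Define
$$\mathrm{err}(\pi)=\sum_hd_h^\pi(|e_h|),\qquad\mathrm{gap}(\pi)=\sum_hd_h^\pi(\mathrm{gap}_h).$$
We show that every phase preserves the invariant
$$\mathrm{err}(\pi)\le\tfrac14\mathrm{sub}(\pi)+\zeta\qquad\text{for all }\pi.\tag{10}$$
It holds initially, since $\mathrm{err}(\pi)=J(\pi)\le1$.

### B.1 Estimated Gaps Track Suboptimality

Telescoping gives $\mathbb EV_1(s_1)-J(\pi)=\mathrm{gap}(\pi)+\sum_hd_h^\pi(e_h)$. Applying this and (10) to an optimal policy and to the greedy policy yields $|\mathbb EV_1(s_1)-\max_\pi J(\pi)|\le\zeta$. Therefore
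$$|\mathrm{sub}(\pi)-\mathrm{gap}(\pi)|\le\tfrac14\mathrm{sub}(\pi)+2\zeta.\tag{11}$$
In particular, the greedy policy has suboptimality at most $3\zeta$. Every policy allowed at level $\tau$ has suboptimality at most $4H\tau$.

### B.2 Bounding the Regression Error

Fix $h$ and condition on all earlier data. The examples are independent, and their labels lie in the clipping interval. The regression function $w$ has norm at most $2R$.

For labels in $[-1,1]$, the cumulative squared loss of the forecaster exceeds that of $w$ by at most
$$\gamma\|w\|^2+\log\det\Big(I+\gamma^{-1}\sum_i\phi_i\phi_i^\top\Big)$$
(Cesa-Bianchi and Lugosi, 2006, Theorem 11.8, after rescaling). This is at most $5R^2\gamma$, because $N\le\gamma/\epsilon^2$. Clipping can only reduce the loss.

Let $p$ be the input distribution, $f_i$ the $i$-th clipped predictor, and $X_i$ its excess squared loss on example $i$. We have $|X_i|\le1$. Given the past, $X_i$ has mean $\mu_i=p((f_i-w)^2)$ and second moment at most $4\mu_i$. Hence the conditional mean of $e^{-X_i/8}$ is at most $e^{-\mu_i/16}$. By Markov's inequality, with probability at least $1-\beta'$,
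$$\sum_i\mu_i\le2\sum_iX_i+16\log(1/\beta')\le26R^2\gamma\iota.$$
By convexity, the new Bellman error $e'_h$ satisfies $p(e_h'^2)\le52R^2\iota\epsilon\zeta$. Level $\tau$ has probability between $\zeta/(2\tau)$ and $\zeta/\tau$, so
$$\sum_\tau\rho_h^\tau(e_h'^2)/\tau\le104R^2\iota\epsilon.\tag{12}$$

### B.3 Preserving the Invariant

Fix any policy $\pi$. Assign to a trajectory the smallest level $\tau^*$ that is at least all of its gaps. Then $\mathbb E^\pi\tau^*\le\zeta+2\,\mathrm{gap}(\pi)$.

Put $\sigma=1/(20H)$ and $g_\tau=(|e'_h|-\sigma\tau)_+$. Then $g_\tau\le\min\{1,e_h'^2/(4\sigma\tau)\}$. Let $\pi^\tau$ follow $\pi$ until it proposes an action with gap above $\tau$, and act greedily from then on. This policy is allowed at level $\tau$, and it agrees with $\pi$ on trajectories with $\tau^*=\tau$. The cover property and (12) give
$$d_h^\pi(|e'_h|)\le\sigma\,\mathbb E^\pi\tau^*+\sum_\tau d_h^{\pi^\tau}(g_\tau)\le\sigma\big(\zeta+2\,\mathrm{gap}(\pi)\big)+521HR^2L\iota\epsilon.$$
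Sum over $h$, and use (11) and $\zeta\ge\zeta_{\min}$. The new error is at most
$$\tfrac1{20}\big(5\zeta+\tfrac52\mathrm{sub}(\pi)\big)+\tfrac14\zeta\le\tfrac14\mathrm{sub}(\pi)+\tfrac12\zeta.$$
This is (10) with $\zeta$ halved.

### B.4 Compiling the Bound

There are at most $\iota_0$ phases, each with at most $\iota_0$ covers and $H$ regressions. All of them succeed with probability at least $1-\beta$.

In one phase, the covers cost regret at most $\iota L\gamma/\epsilon$. Each regression episode costs at most $\sum_\tau(\zeta/\tau)\,4H\tau\le4H\iota\zeta$, so the $HN$ such episodes cost at most $4H^2\iota\gamma/\epsilon$. The final greedy policy costs at most $3\zeta_{\min}$ per episode. Hence
$$\mathrm{Reg}(K)\le\iota^2(L+4H^2)\gamma/\epsilon+3K\zeta_{\min}.$$
The stated bound follows from Theorem 3 and $\epsilon\ge1/K$.

All computed vectors lie in the span of at most $KH$ observed features. Each computation is linear algebra on their Gram matrix, or the second-order cone program defining $b$. Sampling a policy unrolls at most $K$ nested mixtures. The running time is therefore polynomial in $K$, $A$ and $H$. ∎

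## C Proof of Theorem 1

Write $\hat\Theta=[\hat\theta_1,\dots,\hat\theta_T]=B^*W^*+X$, where $W^*=[w_1,\dots,w_T]$ and $\|X\|\le\sqrt T(\delta_0+\xi)$. Let $\Pi=I-\hat B\hat B^\top$. Then $\|\Pi\hat\Theta\|=\sigma_{k+1}(\hat\Theta)\le\|X\|$, so $\|\Pi B^*W^*\|\le2\|X\|$. Assumption 2 gives $\|\Pi B^*\|\le2(\delta_0+\xi)/\sqrt\lambda$.

Every target coefficient decomposes as
$$B^*w+\delta=\hat B(\hat B^\top B^*w)+(\Pi B^*w+\delta).$$
The two vectors in parentheses have norms at most $W$ and $\delta_1$. Thus $\phi$ satisfies Assumption 3 with $R=4W$. By (1), we may take $\gamma=k\ell_\epsilon+\delta_1^2/\epsilon^2$.

Apply Theorem 4 with exponent $\alpha/2$ and $\epsilon=\sqrt{k/K}+\sqrt{\delta_1}K^{-1/4}$. If this $\epsilon$ exceeds $1/2$, the claim follows from $\mathrm{Reg}(K)\le K$. When $B^*$ is given, take $\hat B=B^*$ and $\delta_1=\delta_0$. ∎

## D Proofs of the Lower Bounds

Both proofs use the standard hypercube construction.

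**Lemma 5.** Let $H=1$ and let the state be uniform on $N$ points. At state $i$, let action $a=\pm1$ have a Bernoulli reward with mean $\frac12+a\sigma_i\Delta$, where $\Delta\le\frac1{16}\min(1,\sqrt{N/K})$. Averaged over uniform $\sigma\in\{\pm1\}^N$, every learner has expected regret at least $K\Delta/2$.

*Proof.* Flipping $\sigma_i$ changes the law of the history by KL divergence at most $10\Delta^2K/N$. By Pinsker's inequality, the total variation distance is at most $1/2$. So in every episode, the policy errs at state $i$ with average probability at least $1/4$. Each error costs $2\Delta$. ∎

**Proof of Theorem 2.** Take $\psi(i,a)=(e_0+ae_i)/\sqrt2$ for $1\le i<d$, and $B^*=[e_0,\dots,e_{k-1}]$. Use the rewards of Lemma 5 on a set $I$ of $N$ states. Their coefficient is $\sqrt2(e_0/2+\Delta\sum_{i\in I}\sigma_ie_i)$.

For part 1, let $\Delta=\sqrt{N/K}/16$, which gives regret at least $\sqrt{NK}/32$. With $I=\{1,\dots,k-1\}$, the coefficient lies in the span of $B^*$ and has norm at most one. With $I\subseteq\{k,\dots,d-1\}$ and $N=\lceil\delta_0\sqrt K\rceil$, its component outside that span has norm $\sqrt{2N}\Delta\le\delta_0$. Both families satisfy Assumption 1.

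For part 2, take $I=\{k,k+1\}$, opposite signs and $\Delta=\delta_0/2$. The component outside the span has norm $\delta_0$. The frozen features of the two states coincide, so the learner earns $1/2$ per episode. The optimum is $1/2+\delta_0/2$. ∎

**Proof of Theorem 5.** Assume $N\ge1$. By (1), every subspace $E$ of dimension $N-1$ satisfies $\sup_s\operatorname{dist}(\varphi(s),E)\ge\epsilon\sqrt N$. Choose $N$ states whose features span a parallelepiped with at least half the supremal volume. Each of these features then has distance at least $\epsilon\sqrt N/2$ from the span of the others. The dual basis $(u_i)$ thus satisfies $\|u_i\|\le2/(\epsilon\sqrt N)$.

Let $\Delta=\frac1{16}\min(\epsilon,\sqrt{N/K})$ and $w_\sigma=\Delta\sum_i\sigma_iu_i$. Then $\mathbb E_\sigma\|w_\sigma\|^2\le1/64$, so $\|w_\sigma\|\le1/2$ for at least $15/16$ of the sign patterns. For these patterns, the mean reward $\frac12+a\langle\varphi(s),w_\sigma\rangle$ lies in $[0,1]$ and satisfies Assumption 3 with $R=1$. On the chosen states it agrees with Lemma 5.

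Regret never exceeds $2K\Delta$, so the other patterns contribute at most $K\Delta/8$ to the average in Lemma 5. Some admissible pattern therefore has expected regret at least $K\Delta/4$. ∎
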